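# Limits of Ellipsoidal and Polynomial Safety Certificates for Integrator Chains: A Threshold at Damping Ratio $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference governor lets a feedback-linearized robot advance only where enough clearance can be certified. This paper studies how far the certified clearance can exceed the true one. We consider a chain of $\rho$ integrators with linear state feedback and bounded input noise. A certificate is an invariant sublevel set of one polynomial of even degree $d$, so invariant ellipsoids have $d=2$. Over all pole placements with damping ratio at least a fixed $\zeta$, the worst-case overestimate is $\Theta(\rho^{1/(2d)})$ for $\zeta>1/\sqrt2$ and $\Theta(\rho^{2/(3d)})$ for $\zeta=1/\sqrt2$. For $0<\zeta<1/\sqrt2$ it is exponential in $\rho$ at every fixed degree, and we find the exact rate for homogeneous polynomials. Retuning within a bandwidth limit does not remove the loss. With poles in the unit disc, the best true clearance is $1$, while the best certifiable clearance is $\Theta(\rho^{1/(2d)})$.

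## I. Introduction

A robot subject to persistent noise needs some clearance from obstacles. If its controller requires a safety certificate, the passages it can enter are determined by the clearance that can be proved sufficient. Li, Duong and Atanasov [1] design such a controller. They feedback-linearize the robot into integrator chains, bound the output by an invariant ellipsoid, and let a reference governor advance whenever the bound fits in free space. Their ultimate output bound sets the clearance required of the path.

This paper asks how much that clearance can be reduced by replacing the ellipsoid with a polynomial set or by changing the gain. The answer depends on the relative degree $\rho$, the polynomial degree $d$, and a lower bound $\zeta$ on the damping ratios of the poles. For fixed $\zeta$ and large $\rho$, it is as follows, where $M=1/(2\zeta\sqrt{1-\zeta^2})$.

| Damping | Worst ratio of certified to true clearance | Degree needed for a large constant ratio |
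|---|---|---|
| $\zeta>1/\sqrt2$ | $\Theta(\rho^{1/(2d)})$ | $\Theta(\log\rho)$ |
| $\zeta=1/\sqrt2$ | $\Theta(\rho^{2/(3d)})$ | $\Theta(\log\rho)$ |
| $\zeta<1/\sqrt2$, homogeneous polynomials | $\Theta(1)\,M^{\rho/(2d)}\rho^{O(1/d)}$ | $\Theta(\rho)$ |
| $\zeta<1/\sqrt2$, arbitrary polynomials | $\Omega(M^{\rho/(18d^2)})$ | $\Omega(\sqrt\rho)$ and $O(\rho)$ |

The first two rows hold for both homogeneous and arbitrary polynomials. For the ellipsoids of [1], the three regimes give $\rho^{1/4}$, $\rho^{1/3}$, and $M^{\rho/4}$, the last up to polynomial factors.

### A. Related Work

The best ellipsoidal bound on the peak-to-peak gain is the star norm of Abedor et al. [2]; see also [3]. It is known to be very conservative for some general linear systems [4], [8]. Feron [5] used widely separated time scales to obtain a loss of $2n-1$ for impulse-response peaks of order-$n$ systems. Li and Zhou [6] recently found the sharp loss of quadratic bounds on $\sup_t\|e^{\mathbf At}\|$. These two results concern quadratic functions and unforced motion. Our systems are persistently forced and have no zeros, so only their poles can be chosen.

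Polynomial sets are widely used as barrier certificates [9] and funnels [10]. Abate et al. [7] improve peak bounds with homogeneous Lyapunov functions. The closest work is that of Abdelraouf et al. [8], who show numerically that quartic forms improve on the star norm, without giving an approximation rate. Rates and degree lower bounds are known for the different problem of switched-system stability [11], [12]. Vandermonde simplexes [13] bound noise-free integrator chains with real poles.

Several of our techniques come from other areas. Lemma 1 adapts the sensitivity argument of Nisan and Szegedy [14]. The last step of Appendix E is a quantitative form of the obstruction to describing an intersection of two halfspaces by one polynomial [15], [16]. The Fourier estimates in Appendix D follow methods for dispersive difference schemes [17]. Appendix F is related to majorization results for the entropy of weighted sums [18].

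### B. Contributions

First, we prove lower bounds that apply to every polynomial certificate, with no convexity, symmetry, or sum-of-squares assumption. Second, we construct convex invariant forms of every even degree. They match the lower bounds up to absolute constants for $\zeta\ge1/\sqrt2$, and attain the optimal exponential rate among forms below that threshold. Third, we apply these results to the governor of [1] and compute the exact worst-case loss of its ultimate bound for real poles.

## II. Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The degree $d\ge2$ is always even. For $D>0$, let $I_j=[jD,(j+1)D)$ and
$$\|f\|_{(D)}:=\sum_{j\in\mathbb Z}D^{1/2}\|f\|_{L^2(I_j)}.$$
Impulse responses are extended by zero to $t<0$. We use three classical facts.

- **(F1)** (Chebyshev and Markov [19].) Let $f$ be a real polynomial of degree at most $d$. Then $|f(x)|\le(2|x|)^d\max_{[-1,1]}|f|$ for $|x|\ge1$. If $0\le f\le1$ on $[0,1]$, then $|f'|\le d^2$ there.
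- **(F2)** (van der Corput [20, Ch. VIII].) If $\phi$ is real and smooth with $|\phi''|\ge\lambda>0$ on an interval $J$, then $|\int_Je^{i\phi}|\lesssim\lambda^{-1/2}$.
- **(F3)** ([21, Ch. 4].) A stable, strictly proper transfer function $F$ of order at most $n$ has an impulse response of $L^1$ norm at most $2n\sup_\omega|F(i\omega)|$.

## III. Problem Statement

Consider the relaxed linear model of [1] with a gain that does not couple the outputs. After normalizing the noise, each output obeys
$$p(d/dt)\,y=w,\qquad |w(t)|\le1,\tag{1}$$
where $p$ is a real monic Hurwitz polynomial of degree $\rho\ge2$. With state $\mathbf z=(y,\dot y,\dots,y^{(\rho-1)})$, write (1) as $\dot{\mathbf z}=\mathbf{Az}+\mathbf Bw$, $y=\mathbf{Cz}$. Let $H=1/p$ and $h(t)=\mathbf Ce^{\mathbf At}\mathbf B$. The *true clearance* is the supremum of $|y|$ over all trajectories starting at rest:
$$L=L(p)=\int_0^\infty|h(t)|\,dt.$$

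**Definition 1.** A *certificate of degree $d$* is a set $\Omega=\{V\le0\}$ that contains $\mathbf 0$ and is positively invariant for (1), where $V$ is a polynomial of degree at most $d$. It is *homogeneous* if $V+1$ is a form of degree $d$. Its *radius* is $\sup_\Omega|\mathbf{Cz}|$. Let $r_d(p)$ and $r_d^{\rm hom}(p)$ be the infimal radii of all certificates and of homogeneous ones.

Clearly $L\le r_d\le r_d^{\rm hom}$. The infimal radius $r_*$ of a centered invariant ellipsoid satisfies [2]
$$r_*^2=\inf_{\alpha>0}\frac1\alpha\int_0^\infty e^{\alpha t}h(t)^2\,dt.\tag{2}$$
This is the ultimate bound in Theorems 1 and 2 of [1]. All our upper bounds come from convex positive definite forms. Hence every estimate of $r_2^{\rm hom}$ below also holds for $r_*$.

The damping ratio of a root $\lambda$ is $-\operatorname{Re}\lambda/|\lambda|$, and its time constant is $\tau=-1/\lambda$.

**Problem 1.** Determine
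$$G_d(\rho,\zeta):=\sup_p\frac{r_d(p)}{L(p)},\qquad G_d^{\rm hom}(\rho,\zeta):=\sup_p\frac{r_d^{\rm hom}(p)}{L(p)},$$
where $p$ has degree $\rho$ and all its roots have damping ratio at least $\zeta$.

These ratios do not change when time or the output is rescaled. When estimating them, we may therefore assume $H(s)=\prod(1+\tau s)^{-1}$, so that $L\ge H(0)=1$.

## IV. Certified Clearance and Delay

This section bounds the certified clearance in terms of the impulse response. Suppose that the response is a pulse of width $W$ arriving at time $t_0$. The state then stores about $t_0/W$ independent noise values that have not yet reached the output. They fill a cube, and a polynomial of low degree cannot fit a cube closely.

**Lemma 1.** For all $t_0\ge0$ and $W>0$,
$$r_d\ge\frac18\Big(\frac{t_0}{W}\Big)^{1/d}\int_{t_0}^{t_0+W}|h(t)|\,dt.$$

*Proof.* See Appendix A.

For the converse, we average powers of a family of minimum-energy quadratic forms.

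**Lemma 2.** Let $\alpha,D>0$ satisfy $\alpha D\le1$, and let $\mathbf A+\alpha\mathbf I$ be Hurwitz. Then some convex positive definite form of degree $d$ defines a certificate of radius at most
$$4\,(\alpha D)^{-1/d}\,\|e^{\alpha t}h\|_{(D)}.$$

*Proof.* See Appendix B.

Arbitrarily fast poles make both clearances arbitrarily small, so a comparison between gains needs a bandwidth limit. We normalize this limit to one.

**Theorem 1.** Let $\mathcal P_\rho$ be the set of real monic Hurwitz polynomials of degree $\rho\ge2$ with all roots in $|\lambda|\le1$. Then
$$\min_{p\in\mathcal P_\rho}L(p)=1,\qquad \inf_{p\in\mathcal P_\rho}r_d(p)\asymp\inf_{p\in\mathcal P_\rho}r_d^{\rm hom}(p)\asymp\rho^{1/(2d)}.$$
The polynomial $(s+1)^\rho$ attains the first value exactly and the others up to an absolute constant.

*Proof.* See Appendix C.

## V. The Damping Threshold

For many equal, well-damped poles, the response has delay of order $\rho$ and width of order $\sqrt\rho$. At damping ratio $1/\sqrt2$, the quadratic term responsible for this width vanishes. The cubic term then sets the scale $\rho^{1/3}$.

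**Theorem 2.** Let $1/\sqrt2\le\zeta\le1$ and $\rho\ge2$, and put
$$N:=\min\Big\{\rho^{2/3},\ \sqrt{\rho/(2\zeta^2-1)}\Big\},$$
with the second entry infinite at $\zeta=1/\sqrt2$. Then, with constants independent of $\rho$, $\zeta$ and $d$,
$$G_d(\rho,\zeta)\asymp G_d^{\rm hom}(\rho,\zeta)\asymp N^{1/d}.$$

*Proof.* See Appendix D.

Below the threshold, a pole pair has resonant gain $M>1$. Repeated pairs can then keep fast modes visible at the output despite an exponentially slow pole.

**Theorem 3.** Let $0<\zeta<1/\sqrt2$ and $M=1/(2\zeta\sqrt{1-\zeta^2})$. There is $\rho_0(\zeta)$ such that, for all $\rho\ge\rho_0(\zeta)$ and all even $d\ge2$,
$$\big(\rho^{-4}M^{\rho/2}\big)^{1/d}\lesssim G_d^{\rm hom}(\rho,\zeta)\lesssim\big(\rho^3M^{\rho/2}\big)^{1/d},\qquad G_d(\rho,\zeta)\ge\frac{M^{\rho/(18d^2)}}{256}.$$

*Proof.* See Appendix E.

Solving the inequalities in Theorems 2 and 3 for $d$ gives the last column of the table in Sec. I.

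## VI. Limits on Tracking with a Reference Governor

Consider a planar robot consisting of two copies of (1), with $\|\mathbf w\|\le1$, in the corridor $\{|y_2|<b\}$. Let $\mathcal O$ be the complement of the corridor. The governor of [1] moves its set point $\mathbf g$ only when
$$\Delta E=d_{\mathbf S}^2(\mathbf g,\mathcal O)-\delta_\eta-\epsilon_E>0.$$
Here $d_{\mathbf S}$ is the distance in a quadratic norm with matrix $\mathbf S\succ0$, the number $\delta_\eta$ bounds the future squared tracking error in that norm, and $\epsilon_E>0$.

**Proposition 1.** Suppose that $\delta_\eta$ bounds the squared tracking error on a set $\{\tilde V\le0\}$, with $\deg\tilde V\le d$, that contains the current error state and is positively invariant for constant $\mathbf g$. Both $\tilde V$ and $\mathbf S$ may be chosen anew at every instant. If $b\le r_d(p)$, the governor never moves. If $b>L(p)$, a robot starting at rest on the centerline is safe under every motion of $\mathbf g$ along the centerline.

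*Proof.* The set is closed and invariant, so it contains $\mathbf 0$, the limit of its noise-free trajectories. Its section by the state space of the second chain is a certificate of degree $d$. If $b\le r_d$, the compact symmetric ellipse $\{\|\mathbf y\|_{\mathbf S}^2\le\delta_\eta\}$ therefore contains points with $y_2=\pm b$. Its translate by $\mathbf g$ meets $\mathcal O$, so $\Delta E<0$. For the second claim, $y_2$ obeys (1) from rest. ∎

By Theorem 1, there is thus an absolute $c>0$ with the following property. A corridor of half-width $2$ is safe for $p=(s+1)^\rho$, yet no $p\in\mathcal P_\rho$ and no certificate of degree $d\le c\log\rho$ lets the governor advance in it.

## VII. Application: Robots of Low Relative Degree

The preceding constants are not optimized and say little for small $\rho$. For ellipsoids and real poles, the loss can be found exactly.

**Proposition 2.** Over all $p$ of degree $\rho\ge2$ with real negative roots,
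$$\max_p\frac{r_*(p)^2}{L(p)^2}=\binom{2\rho-2}{\rho-1}\frac{\rho^{2\rho}}{(2\rho-1)^{2\rho-1}},$$
and equal poles attain the maximum.

*Proof.* See Appendix F.

The Ackermann-drive robot of [1] has $\rho=3$. With real poles, the ultimate radius for each chain of its relaxed model exceeds the true one by at most the factor $\sqrt{4374/3125}\approx1.183$. For $\rho=2$ and $\rho=4$, the factors are about $1.089$ and $1.262$.

## VIII. Conclusion

This paper quantified the clearance lost by polynomial invariant sets for integrator chains. When all damping ratios are at least $1/\sqrt2$, logarithmic degree is necessary in the worst case and sufficient for a constant factor. Below this threshold, every fixed degree can lose an exponential factor.

One gap remains. For nonhomogeneous polynomials below the threshold, we only place the exponent between the orders $\rho/d^2$ and $\rho/d$. Our results do not cover coupled gains or sets defined by several inequalities, and we make no claim about the cost of computing the forms in Lemma 2.

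## Appendix A: Proof of Lemma 1

Let $\{V\le0\}$ be a certificate of finite radius $r\ge L$. Put
$$\ell=\int_{t_0}^{t_0+W}|h|,\qquad n=\lfloor t_0/W\rfloor+1,\qquad R=2r/\ell\ge2.$$
With $\sigma(s)=\operatorname{sgn}h(t_0+s)$, define
$$\mathbf z(x)=\sum_{j=0}^{n-1}x_j\int_0^We^{\mathbf A(jW+s)}\mathbf B\sigma(s)\,ds,\qquad f(x)=V(\mathbf z(x)).$$
For $x\in[-1,1]^n$, the state $\mathbf z(x)$ is reachable from rest, so $f(x)\le0$.

Suppose instead that $x_j=R$ and $|x_i|\le1$ for $i\ne j$. After time $t_0-jW\ge0$, the noise-free output from $\mathbf z(x)$ is
$$\sum_ix_i\int_0^Wh(t_0+(i-j)W+s)\sigma(s)\,ds\ge R\ell-(L-\ell)>r.$$
By invariance, $f(x)>0$.

In particular, $f$ is not the zero polynomial. Scale it so that its minimum on the cube is $f(x^*)=-1$. Let $u_j(t)$ be the value of $1+f$ at $x^*$ with coordinate $j$ replaced by $t$. Then $u_j\ge0$ on $[-1,1]$ and $u_j(R)>1$. By (F1), some $x_j'\in[-1,1]$ has $u_j(x_j')\ge(2R)^{-d}$.

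Replace each $x_j^*$ by $x_j'$ independently with probability $\theta$, and let $\varphi(\theta)$ be the expected value of $1+f$. This is a polynomial of degree at most $d$ that maps $[0,1]$ into $[0,1]$. Markov's inequality gives
$$n(2R)^{-d}\le\sum_ju_j(x_j')=\varphi'(0)\le d^2\le2^d.$$
Hence $r=R\ell/2\ge\ell\,n^{1/d}/8$. ∎

## Appendix B: Proof of Lemma 2

**The weight.** Put $X=\|e^{\alpha t}h\|_{(D)}$ and $b_j=D^{1/2}\|h\|_{L^2(I_j)}$. For $t\ge0$, define
$$k(t)=\eta e^{-2\alpha t}+\sum_{j\ge0}\frac{b_j}D\mathbf 1_{I_j\cup I_{j+1}}(t),\qquad\kappa(t)=\int_t^\infty k.$$
For small $\eta>0$,
$$K:=\int_0^\infty e^{\alpha t}k(t)\,dt\le2e^2X+\eta/\alpha\le15X.$$
If $0\le t\le D$ and $s\in I_j$, then $k(t+s)\ge b_j/D$. Therefore
$$\int_0^\infty\frac{h(s)^2}{k(t+s)}\,ds\le\sum_jb_j\le X\qquad(0\le t\le D).\tag{3}$$

**The form.** Let
$$q_t(\mathbf z)=\min\Big\{\int_0^\infty k(t+s)u(s)^2ds\ :\ \int_0^\infty e^{\mathbf As}\mathbf Bu(s)\,ds=\mathbf z\Big\}.$$
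This is the quadratic form of the inverse of the Gramian $\int_0^\infty e^{\mathbf As}\mathbf{BB}^\top e^{\mathbf A^\top s}k(t+s)^{-1}ds$. The Gramian is finite because $\mathbf A+\alpha\mathbf I$ is Hurwitz, and positive definite by controllability. With $\Psi(a,b)=b(a/b)^{d/2}$, set
$$Q(\mathbf z)=\int_0^\infty e^{\alpha t}\,\Psi\big(q_t(\mathbf z),\kappa(t)\big)\,dt.$$
Any bounded input $u$ that produces $\mathbf z$ gives $q_t(\mathbf z)\le\|u\|_\infty^2\kappa(t)$. Also $\int_0^\infty e^{\alpha t}\kappa\le K/\alpha$. Thus $Q$ is finite everywhere, and it is a convex positive definite form of degree $d$.

**Invariance.** Along a trajectory of (1), concatenating inputs gives
$$q_t(\mathbf z(\theta))\le\kappa(t)-\kappa(t+\theta)+q_{t+\theta}(\mathbf z(0)).$$
The function $\Psi$ is increasing in $a$. It is also convex and homogeneous of degree one, hence subadditive. So
$$\Psi\big(q_t(\mathbf z(\theta)),\kappa(t)\big)\le\int_0^\theta k(t+s)\,ds+\Psi\big(q_{t+\theta}(\mathbf z(0)),\kappa(t+\theta)\big).$$
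Integrating against $e^{\alpha t}$ yields
$$Q(\mathbf z(\theta))\le(1-e^{-\alpha\theta})K/\alpha+e^{-\alpha\theta}Q(\mathbf z(0)).$$
Hence $\{Q\le K/\alpha\}$ is a homogeneous certificate.

**Radius.** By (3) and Cauchy–Schwarz, $|\mathbf{Cz}|^2\le Xq_t(\mathbf z)$ for $0\le t\le D$. Since $\kappa\le K$, we get $Q(\mathbf z)\ge DK^{1-d/2}X^{-d/2}|\mathbf{Cz}|^d$. On the certificate, therefore,
$$|\mathbf{Cz}|^d\le\frac{(XK)^{d/2}}{\alpha D}\le\frac{(4X)^d}{\alpha D}.\qquad∎$$

## Appendix C: Proof of Theorem 1

For $p\in\mathcal P_\rho$, all $|\tau|\ge1$, so $L\ge H(0)=\prod|\tau|\ge1$. For $(s+1)^\rho$ we have $h\ge0$ and $L=1$. Theorem 2 with $\zeta=1$ then gives $r_d^{\rm hom}\lesssim\rho^{1/(2d)}$.

For the lower bound, since $r_d\ge L\ge1$, we may assume that $\rho$ exceeds an absolute constant and that $L\le\rho^{1/4}$. Then
$$\max|\tau|\le\rho^{1/4},\qquad\sum|\tau|^2\le\rho-1+\prod|\tau|^2\le2\rho.$$

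**The delay is long.** Put $\mu=\sum\tau$. Since $\prod|1+\lambda^2|=|p(i)|^2\ge L^{-2}$, the arithmetic–geometric mean inequality gives
$$\sum|1+\lambda^2|\ge\rho L^{-2/\rho}\ge\rho-2\log L.$$
The identity $1+\lambda^2=1-|\lambda|^2+2\lambda\operatorname{Re}\lambda$ and $|\lambda|\le1$ give $|1+\lambda^2|\le2\log|\tau|+2\operatorname{Re}\tau$. Summing, we obtain $2\mu\ge\rho-4\log L\ge\rho/2$.

**There is mass near the delay.** Let
$$\Gamma(\omega)=\frac{e^{i\mu\omega}H(i\omega)}{H(0)}=\prod\frac{e^{i\omega\tau}}{1+i\omega\tau}.$$
Everywhere $|\Gamma|\le L\le\rho^{1/4}$. Since $|u-\log(1+u)|\le|u|^2$ for $|u|\le1/2$, we also have $|\Gamma-1|\le e^{2\rho\omega^2}-1$ for $|\omega|\le\rho^{-1/4}/2$.

Take $W=4\sqrt\rho$, and let $\omega$ be a centered Gaussian of variance $W^{-2}$. For large $\rho$,
$$\mathbb E|\Gamma-1|\le\tfrac2{\sqrt3}-1+2(1+\rho^{1/4})e^{-2\sqrt\rho}\le\tfrac12.$$
Consequently,
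$$\int_0^\infty h(t)e^{-(t-\mu)^2/(2W^2)}dt=H(0)\,\mathbb E\Gamma\ge\tfrac12.$$
The range $t<\mu/2$ contributes at most $\rho^{1/4}e^{-\rho/2048}\le1/4$. Partition $[\mu/2,\infty)$ into intervals of length $W$. The maxima of the Gaussian weight on these intervals have a bounded sum, so one interval has $\int|h|\gtrsim1$. Its left endpoint satisfies $t_0/W\ge\sqrt\rho/32$. Lemma 1 gives $r_d\gtrsim\rho^{1/(2d)}$. ∎

## Appendix D: Proof of Theorem 2

Here $H(s)=\prod(1+\tau s)^{-1}$ with $|\arg\tau|\le\pi/4$, so $|1+i\omega\tau|\ge1/\sqrt2$. Put $\mu=\sum\tau$. We use
$$\mu+\frac{H'(s)}{H(s)}=\sum\frac{\tau^2s}{1+\tau s},\qquad\frac{\tau^2s}{1+\tau s}=\tau^2s-\frac{\tau^3s^2}{1+\tau s}.\tag{4}$$

### Lower bound

Since $G_d\ge1$, we may assume that $N$ exceeds an absolute constant. Put $D=\rho/N$ and
$$H(s)=(1+Ds)^{-j}(1+2\zeta s+s^2)^{-k},\qquad j\in\{3,4\},\quad j+2k=\rho.$$
Then $\mu\ge\rho/\sqrt2$ and $|H(i\omega)|\le(1+\omega^2D^2)^{-3/2}$. The time constants of the quadratic factors satisfy $\sum\tau^2\le D^2$ and $\sum|\tau|^3\le D^3$. By (4), $|\mu+H'/H|\lesssim D(1+\omega^2D^2)$ at $s=i\omega$.

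Plancherel's theorem now gives $\int(t-\mu)^2h^2\lesssim D$. By Cauchy–Schwarz, there is an absolute $K$ with
$$\int_{|t-\mu|>KD}|h|\le\tfrac12\le\tfrac L2.$$
Lemma 1 on $[\mu-KD,\mu+KD]$ gives $r_d\gtrsim N^{1/d}L$.

### Upper bound

Let $\tau_0$ be the largest real time constant, or $0$ if there is none. A prime denotes omission of one copy of $\tau_0$, if present. Define
$$S={\sum}'\tau^2,\qquad\Lambda=\max\Big\{S^{1/2},\Big({\sum}'|\tau|^3\Big)^{1/3}\Big\},\qquad D=\max\{\tau_0,\Lambda\},\qquad\alpha=\frac1{5\sum|\tau|}.$$
Hölder's inequality and $S\ge(2\zeta^2-1)\sum'|\tau|^2$ give $\sum'|\tau|\le N\Lambda$. Thus $1\le(\alpha D)^{-1}\le10N$. Moreover, $\mathbf A+\alpha\mathbf I$ is Hurwitz. By Lemma 2, it suffices to prove
$$X:=\|e^{\alpha t}h\|_{(D)}\lesssim L.\tag{5}$$

**Step 1: dyadic decomposition.** In the strip $-\alpha\le\operatorname{Re}s\le0$ we have $|1+\tau s|\ge1/2$, so $|H'/H|\le2\sum|\tau|$. For $s=-\alpha+i\omega$, this and (4) give
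$$|H(s)|\lesssim|H(i\omega)|,\qquad\Big|\mu+\frac{H'(s)}{H(s)}\Big|\le3\tau_0+|s|\Lambda^2+2|s|^2\Lambda^3\lesssim D+\Lambda^3\omega^2.$$
Note also that $|H(i\omega)|$ decreases in $|\omega|$.

For $j\ge0$, put $\omega_j=2^j/D$ and $E_j=D+\Lambda^3\omega_j^2$. Choose a smooth partition of unity $\chi_j$ with $|\chi_j'|\lesssim D$, supported in $|\omega|\le2\omega_j$ and, for $j\ge1$, in $|\omega|\ge\omega_j/2$. Let $f_j$ have Fourier transform $\chi_j(\omega)H(-\alpha+i\omega)$, so that $e^{\alpha t}h=\sum f_j$ in $L^2$. With $a_0=1$ and $a_j=|H(i\omega_{j-1})|$, Plancherel's theorem gives
$$\|f_j\|_2\lesssim\omega_j^{1/2}a_j,\qquad\|(t-\mu)f_j\|_2\lesssim E_j\omega_j^{1/2}a_j.$$
For $E\ge D$, Cauchy–Schwarz with the weights $1+(lD-\mu)^2/E^2$, $l\in\mathbb Z$, gives
$$\|f\|_{(D)}\lesssim E^{1/2}\|f\|_2+E^{-1/2}\|(t-\mu)f\|_2.$$
Therefore $X\lesssim\sum_j[(D\omega_j)^{1/2}+(\Lambda\omega_j)^{3/2}]a_j$. If $D=\tau_0$, then $a_j\le2^{1-j}$ and the first terms have a bounded sum. If $D=\Lambda$, they are dominated by the second terms. Hence
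$$X\lesssim1+\sum_{j\ge0}(\Lambda\omega_j)^{3/2}|H(i\omega_j)|.\tag{6}$$

**Step 2: an envelope for $|H|$.** Write
$$|H(i\omega)|^{-2}=(1+\tau_0^2\omega^2){\prod}'(1+\tau^2\omega^2)=(1+\tau_0^2\omega^2)(1+S\omega^2+P\omega^4+\cdots).$$
All coefficients are nonnegative, because a conjugate pair contributes $1+2\operatorname{Re}(\tau^2)\omega^2+|\tau|^4\omega^4$. Put
$$W=\max\{S^{1/2},P^{1/4}\}>0,\qquad a=(1+\tau_0^2/W^2)^{-1/2}.$$
The nonreal time constants satisfy $\sum|\tau|^4\le2P$. The real ones satisfy $\sum'\tau^4\le\min\{S^2,\tau_0^2S\}$. It follows that
$${\sum}'|\tau|^4\le3W^4,\qquad S^2=2P+{\sum}'\tau^4\le4P+\tau_0^2S.\tag{7}$$
We claim that
$$|H(i\omega)|\le\frac a{\omega W}\quad(0<\omega\le1/W),\qquad|H(i\omega)|\le\frac{2a}{(\omega W)^2}\quad(\omega\ge1/W).$$
The first bound uses only the factor $1+\tau_0^2\omega^2$. For the second, if $W^4=P$, use $|H|^{-2}\ge(1+\tau_0^2\omega^2)P\omega^4$. If $W^2=S$, then by (7) the coefficient of $\omega^4$ is $P+\tau_0^2S\ge(W^4+\tau_0^2W^2)/4$.

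Summing two geometric series in (6) gives
$$X\lesssim1+a(\Lambda/W)^{3/2}.\tag{8}$$

**Step 3: a matching lower bound on $L$.** Let $C_0$ be a large absolute constant. If $\Lambda\le C_0W$, then (5) follows from (8) and $L\ge1$. Otherwise $\Lambda^3=\sum'|\tau|^3$.

By (7), every primed time constant has $|\tau|\le2W$. For $|\theta|\le\pi/4$,
$$\cos3\theta=2\cos\theta\cos2\theta-\cos\theta\le2\cos2\theta-1/\sqrt2.$$
Hence $\sum'\tau^3\le4WS-\Lambda^3/\sqrt2\le-\Lambda^3/2$.

On $J=[1/(8W),1/(4W)]$, the phase $\phi(\omega)=\arg H(i\omega)$ satisfies
$$\phi''(\omega)=-\operatorname{Im}\sum\frac{\tau^2}{(1+i\omega\tau)^2}=2\omega{\sum}'\tau^3+O(W^2).$$
Indeed, the $\tau_0$ term is at most $\omega^{-2}$ in modulus, and the other Taylor remainders total $O(\omega^2\sum'|\tau|^4)$. So $|\phi''|\gtrsim\Lambda^3/W$ on $J$. Also $|H(i\omega)|\gtrsim a$ there, because $\prod'(1+\tau^2\omega^2)\le\exp(S\omega^2+\omega^4\sum'|\tau|^4)$. By (F2),
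$$\frac aW\lesssim\int_J|H(i\omega)|\,d\omega=\int_0^\infty h(t)\int_Je^{-i(\omega t+\phi(\omega))}d\omega\,dt\lesssim L\Big(\frac W{\Lambda^3}\Big)^{1/2}.$$
Thus $L\gtrsim a(\Lambda/W)^{3/2}$, and (8) gives (5). ∎

## Appendix E: Proof of Theorem 3

Throughout, $\rho$ is large in terms of $\zeta$ only. Suppose that a matrix $\mathbf A_0$ of order $\nu\le\rho$ has its spectrum in $\operatorname{Re}s\le-\zeta$, and that $\rho e^{-\zeta\theta}\le1$. The Cayley–Hamilton theorem for $\mathbf U=e^{\mathbf A_0\theta}$ gives
$$\mathbf U^\nu=\sum_{j<\nu}\gamma_j\mathbf U^j,\qquad\sum_j|\gamma_j|\le(1+e^{-\zeta\theta})^\nu-1\le2\rho e^{-\zeta\theta}.\tag{9}$$

### Upper bound

Normalize so that $H(0)=1$ and $\min|\lambda|=1$. On the imaginary axis, each real pole contributes gain at most $1$ and each pair at most $M$. A factor with roots of modulus one has gain at most $1/|\omega|$ for $|\omega|\ge2$. Hence $|\omega H(i\omega)|\le2M^{\rho/2}$. Since $h(0)=0$, (F3) gives $\|h'\|_1\le4\rho M^{\rho/2}$.

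Apply (9) to $\mathbf A$ with $\theta=\log(8\rho)/\zeta$, and put $T=\rho\theta$. For $f\in\{h,h'\}$ and $s\ge0$, we obtain $\int_{s+T}^\infty|f|\le\frac14\int_s^\infty|f|$. With $\alpha=(\log2)/T<\zeta$, this implies $\|e^{\alpha t}f\|_1\le4\|f\|_1$. For $D=1/(\rho M^{\rho/2})$, therefore,
$$\|e^{\alpha t}h\|_{(D)}\le\|e^{\alpha t}h\|_1+D\|(e^{\alpha t}h)'\|_1\le24L.$$
Since $(\alpha D)^{-1}\le\rho^3M^{\rho/2}$, Lemma 2 proves the bound.

### Lower bounds

**Step 1: the system.** Write $\rho-1=2k+j$ with $j\in\{0,1\}$, and set
$$\varepsilon=M^{-k},\qquad F(s)=(1+2\zeta s+s^2)^{-k}(1+s)^{-j},\qquad H(s)=\frac{\varepsilon F(s)}{s+\varepsilon}.$$
In coordinates that separate the slow mode,
$$\dot\xi=\varepsilon(w-\xi),\qquad\dot{\mathbf x}=\mathbf A_f\mathbf x+\mathbf bw,\qquad y=a\xi+\mathbf{cx}.$$
Here $a=F(-\varepsilon)\in[1,2]$, and $\mathbf A_f$ has order $\nu=\rho-1$. The fast part has transfer function $H_f=\varepsilon(F-a)/(s+\varepsilon)$. Denote its impulse response by $h_f$, and put $L_f=\|h_f\|_1$.

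At $\omega=\sqrt{1-2\zeta^2}$ we have $\varepsilon|F(i\omega)|\ge1/\sqrt2$. So $L_f\ge|H_f(i\omega)|\ge1/2$, and $L\le2+L_f\le5L_f$.

Equation (9) with $\theta=\rho$ shows that $\int_{\rho^2}^\infty|h_f|\le L_f/2$. Define
$$\mathbf v=\int_0^{\rho^2}e^{\mathbf A_fs}\mathbf b\operatorname{sgn}h_f(s)\,ds,\qquad\ell=\mathbf{cv}\ge L_f/2\ge L/10.$$
From now on, use (9) with $\theta=\rho^2$. Put $T=\nu\theta\le\rho^3$ and $\eta=2\rho e^{-\zeta\rho^2}$.

An input of unit amplitude and duration $\theta$ takes $\mathbf x$ from $\mathbf 0$ to $\mathbf v$. Shifting this input produces any $\mathbf U^l\mathbf v$, $l<\nu$, at time $T$. In particular $|\mathbf{cU}^l\mathbf v|\le L_f\le2\ell$. By (9), an input of amplitude at most $\eta$ produces $\mathbf U^\nu\mathbf v$ at time $T$, and $|\mathbf{cU}^\nu\mathbf v|\le2\eta\ell$.

**Step 2: every certificate has an almost flat face.** Let $\Omega=\{V\le0\}$ have radius $RL$, where $R\ge1$. If $R>1/\varepsilon$, both lower bounds hold, so assume $R\le1/\varepsilon$. Consider the section
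$$\Sigma=\{(\xi,t)\in\mathbb R^2:(\xi,t\mathbf v)\in\Omega\}.$$
The noise-free output from a point of $\Sigma$ satisfies
$$e^{-\varepsilon T}y(0)-y(T)=t\,(e^{-\varepsilon T}\ell-\mathbf{cU}^\nu\mathbf v).$$
Hence $|t|\le3RL/\ell\le30R$. Since $y(0)=a\xi+t\ell$ is also bounded, $\Sigma$ is compact. Let $(\xi^*,t^*)$ maximize $\xi$ on $\Sigma$.

We first show that $\xi^*\ge1/4$. Let $w_0=\frac12\mathbf 1_{[0,1/\varepsilon]}$, and apply from rest the admissible input
$$w(s)=w_0(s)-\sum_{l<\nu}\gamma_lw_0(s-(\nu-l)\theta).$$
At time $1/\varepsilon+T$, equation (9) gives $\mathbf x=\mathbf 0$, while $\xi\ge\frac12(1-e^{-1})e^{-\varepsilon T}-\eta/2\ge1/4$.

Next, fix $|t|\le1/2$ and $T'\ge T$, and start from $(\xi^*,t^*\mathbf v)$. Apply the sum of two inputs:

- The first is supported in $[0,T]$ and cancels $t^*\mathbf U^\nu\mathbf v$. Its amplitude is at most $30R\eta\le1/2$.
- The second is supported in $[T'-\theta,T']$ and produces $t\mathbf v$. Its amplitude is at most $1/2$.

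At time $T'$, we have $\mathbf x=t\mathbf v$ and $|\xi-e^{-\varepsilon T'}\xi^*|\le\varepsilon T$. The final value of $\xi$ is continuous in $T'$. With $\delta=5\varepsilon T$, it therefore takes every value in $[\xi^*/2,(1-\delta)\xi^*]$.

Consequently, $f(u,t):=V((1+u)\xi^*,t\mathbf v)$ satisfies
$$f>0\ \text{ if }u>0\text{ or }t>30R,\qquad f\le0\ \text{ on }[-\tfrac12,-\delta]\times J,\tag{10}$$
where $J=[-\frac12,\frac12]$. Moreover,
$$\frac1{2\delta}\ge\rho^{-4}M^{\rho/2}\ge M^{\rho/3}.\tag{11}$$

**Step 3: homogeneous certificates.** Suppose that $V+1$ is a form of degree $d$. By (10), homogeneity, and convexity in $\delta$,
$$0\le f(0,t)\le(1-\delta)^{-d}-1\le2\delta(2^d-1)\qquad(t\in J).$$
Also $f(-\frac12,31R)>0$, so $f(0,62R)>2^d-1$. Fact (F1) gives $(248R)^d\ge1/(2\delta)$. With (11), this proves the bound on $G_d^{\rm hom}$.

**Step 4: arbitrary certificates.** Let $f_e$ and $f_o$ be the even and odd parts of $f$ in $u$. Put $J'=[31R,31R+1]$. For $u\in[\delta,\frac12]$, (10) gives $|f_e|\le f_o$ on $J$ and $|f_o|\le f_e$ on $J'$.

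By (F1), the supremum norms on $J$ and $J'$ of a polynomial of degree at most $d$ differ by at most the factor $K=(128R)^d$. Therefore
$$\|f_e(u,\cdot)\|_J\le\|f_o(u,\cdot)\|_J\le K^2\|f_e(u,\cdot)\|_J\qquad(\delta\le u\le\tfrac12).\tag{12}$$

Write $f=\sum_{l=0}^du^lc_l(t)$, and put $b_l=\|c_l\|_J$ and $Z=3dK^2\le(256R)^{2d}$. At no $u\in[\delta,\frac12]$ can one term $b_lu^l$ be at least $Z$ times each of the others. Otherwise its parity part would have norm at least $\frac23b_lu^l$, and the other part at most $b_lu^l/(3K^2)$, contrary to (12).

The function $v\mapsto\max_l(\log b_l+lv)$ has at most $d+1$ linear pieces on $[\log\delta,\log\frac12]$. The midpoint of a piece of length at least $2\log Z$ would give such a dominant term, since distinct slopes differ by at least one. Hence
$$\frac1{2\delta}\le Z^{2(d+1)}\le(256R)^{6d^2}.$$
With (11), this gives $R\ge M^{\rho/(18d^2)}/256$. ∎

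## Appendix F: Proof of Proposition 2

Normalize $H(0)=1$. Since $h\ge0$, we have $L=1$. For $0<a<1/\max\tau_i$, put $u_i=a\tau_i/(1-a\tau_i)$. By Plancherel's theorem, the expression in (2) at $\alpha=2a$ equals
$$\frac{\Phi(u)}{4\pi}\prod_i(1+u_i)^2,\qquad\Phi(u)=\int_{\mathbb R}\prod_i\frac1{1+u_i^2x^2}\,dx.$$
Choose $a$ so that $\sum u_i=\rho/(2\rho-1)$. For this fixed sum, $\prod(1+u_i)$ is largest when all $u_i$ are equal. To see that the same holds for $\Phi$, compute
$$(\partial_1-\partial_2)\Phi=-2(u_1-u_2)\int_{\mathbb R}\frac{x^2(1-u_1u_2x^2)}{(1+u_1^2x^2)^2(1+u_2^2x^2)^2}\prod_{i>2}\frac1{1+u_i^2x^2}\,dx.$$
With only two variables, $\Phi=\pi/(u_1+u_2)$. So for $u_1\ne u_2$ the first fraction integrates to zero. It changes sign once as $|x|$ grows, from positive to negative, and the remaining product is nonincreasing in $|x|$. The full integral is therefore nonnegative, and $\Phi$ is Schur-concave.

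Thus $r_*^2$ is at most the value at $u_i=1/(2\rho-1)$, which corresponds to $p=(s+1)^\rho$ and $\alpha=1/\rho$. For this $p$, the expression in (2) is
$$\binom{2\rho-2}{\rho-1}\frac1{\alpha(2-\alpha)^{2\rho-1}}.$$
Its minimum is attained at $\alpha=1/\rho$ and equals the stated value. ∎
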